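# A doubly extrapolated cutter method with stretched-exponential convergence for subanalytic convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider convex minimization, and more generally monotone variational inequalities, over the common fixed points of cutters in $\mathbb R^n$, with an optional convex inequality constraint. We assume that the objective (or operator), the constraint function and the common fixed-point set are subanalytic, and that the solution set is nonempty and bounded. We also assume that the common fixed-point set has an interior point or that the cutters are boundedly linearly regular. The cutters may be discontinuous, the objective need not be smooth or strongly convex, and the inequality constraint needs no constraint qualification. We construct a parameter-free, matrix-free method that stores a fixed number of vectors. On every such problem, and from almost every starting point, its distance to a solution after $N$ oracle calls is at most $c_1\exp(-c_2N^{1/3})$ in exact arithmetic. The constants depend on the problem and the starting point. In particular, a minimizer of any finite convex semialgebraic function that has one is located within $\varepsilon$ using $O(\log^3(1/\varepsilon))$ subgradients and a fixed number of vectors.

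**Keywords:** cutter; extrapolated method; subgradient method; subanalytic set; variational inequality; convergence rate

**Mathematics Subject Classification:** 47H05, 47H09, 65B05, 65K10, 90C25

## 1. Introduction

Let $\mathbb R^n$ carry the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. This paper concerns the problem

$$
\begin{aligned}
&\text{minimize} && f(x)\\
&\text{subject to} && x\in C:=\bigcap_{i=1}^m\operatorname{Fix}T_i,\qquad g(x)\le 0,
\end{aligned}\tag{1.1}
$$

where $f,g:\mathbb R^n\to\mathbb R$ are convex. The choice $g\equiv0$ is allowed. Write $D:=\{x\in C:g(x)\le0\}$. Problem (1.1) is the case $F=\partial f$ of the variational inequality

$$
\text{find }x^*\in D\text{ and }u^*\in F(x^*)\text{ with }\langle u^*,z-x^*\rangle\ge0\text{ for all }z\in D.\tag{1.2}
$$

We study (1.2) under the following assumptions.

**(A1)** The operator $F:\mathbb R^n\rightrightarrows\mathbb R^n$ is maximal monotone with nonempty values, and $g:\mathbb R^n\to\mathbb R$ is convex.

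**(A2)** The operators $T_i:\mathbb R^n\to\mathbb R^n$, $i=1,\dots,m$, are cutters.

**(A3)** The set $S$ of solutions $x^*$ is nonempty. If $g\not\equiv0$, it is also bounded.

An *oracle call* at $x$ returns the points $T_i(x)$, one element of $F(x)$, and one subgradient of $g_+:=\max\{g,0\}$ at $x$. The method has no control over which elements are returned.

Fixed-point methods are attractive because they use only such calls and store only a few vectors. Their weakness is slow convergence, and no stepsize rule removes it. For example, let $f(x)=|x_1|+x_2^4$, with an oracle whose first component is always $\pm1$. If a subgradient iteration converges, its stepsizes tend to zero. Then $|x_2^k|\ge ck^{-1/2}$ for some $c>0$, unless a step lands exactly on $x_2=0$. We ask whether extrapolation can overcome such behavior on all semialgebraic problems without additional storage.

### 1.1. Related works

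Yamada [1] introduced the hybrid steepest descent method for strongly monotone variational inequalities over fixed-point sets. Iiduka and Yamada [2] added a conjugate gradient direction, and Cegielski and Censor [3] developed an extrapolation of products of cutters. Prangprakhon and Nimana [4] combined the two devices. Rakjarungkiat and Nimana [5], whose paper is our starting point, clipped the search direction and thereby removed a boundedness assumption. They proved strong convergence in Hilbert space for a smooth strongly convex $f$ and demi-closed cutters. Although acceleration motivates their method, their theorem gives no rate.

Borwein, Li and Tam [6] obtained polynomial rates for averaged iterations under Hölder regularity, with applications to semialgebraic feasibility problems. Barros, Behling, Guigues and Santos [7] obtained polynomial rates for best approximation by Halpern-type iterations. For subgradient methods, geometrically decreasing steps give linear convergence at sharp minima [8], whereas weaker Hölder growth gives polynomial rates [9]. Recent linear rates for splitting methods in semidefinite programming assume strict complementarity or nondegeneracy [10, 11].

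The closest result is due to Davis and Jiang [12]. Their first-order method locally needs $O(\log^3(1/\varepsilon))$ calls on nonsmooth functions with quadratic growth and a suitable smooth substructure. They allow nonconvexity, and their assumptions hold for *generic* semialgebraic functions. The assumptions can fail on a given convex semialgebraic problem, as they do in the example above.

Cutting-plane methods such as the ellipsoid method attain linear rates, but they store an $n\times n$ matrix [13]. Restricting memory provably increases worst-case query complexity; see Yu and Blanchard [14]. Such worst-case bounds allow the instance to vary with the accuracy, whereas we fix the instance.

### 1.2. Our contribution

We prove that $O(\log^3(1/\varepsilon))$ calls and a fixed number of stored vectors suffice for *every* subanalytic problem satisfying (A1)–(A3), provided that $C$ has an interior point or the cutters are boundedly linearly regular. The only generic object is the starting point, which the user may draw at random.

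In particular, the theorem covers all subanalytic convex programs with a nonempty bounded solution set that are given by subgradients of finite functions. It needs no Slater point for $g$, no multipliers, no quadratic growth and no strict complementarity. When $C$ has an interior point, the cutters need not even be demi-closed. To our knowledge, no rate faster than polynomial has been published for matrix-free methods with fixed storage in this generality.

The method extrapolates twice. The first extrapolation computes points on a regularization path to high accuracy. The second passes from these points to the end of the path. The key fact is that, for almost every anchor, all points of the path sufficiently near its end are nondegenerate, however degenerate the endpoint is.

Several ingredients come from earlier work. Alternating short steps toward a ravine with long steps along it goes back to Gelfand and Tsetlin [15]; see also [16]. Generic nondegeneracy in semialgebraic optimization is studied in [17], and its connection with constant rank in [18]. Extrapolation in a regularization parameter appears in [19, 20], and extrapolation of Puiseux series underlies the power series endgame [21]. Our choice among parameter values follows Lepski's idea [22], implemented with the clipping used in [5].

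The result is finite-dimensional, assumes exact arithmetic, and has very large problem-dependent constants. We make no claim of practical efficiency.

Section 2 states the method and the theorem. Section 3 contains the proof, and Section 4 gives consequences.

### 1.3. Mathematical preliminaries

We write $\mathbb B(v,\rho)$ for an open ball and $N_C$ for the normal cone of $C$. An operator $T$ with a fixed point is a *cutter* if $\langle x-T(x),z-T(x)\rangle\le0$ for all $x$ and all $z\in\operatorname{Fix}T$.

**Fact 1.1.** [23, Section 2.1] *If $T$ is a cutter, then $\operatorname{Fix}T$ is closed and convex, and $\langle x-T(x),x-z\rangle\ge\|x-T(x)\|^2$ for all $x$ and all $z\in\operatorname{Fix}T$.*

**Fact 1.2.** [24] *Let $G$ be maximal monotone on $\mathbb R^n$ with nonempty values, and let $K$ be nonempty, closed and convex.*

1. *$G$ is bounded on bounded sets, and $G+\partial\phi$ is maximal monotone for every proper closed convex function $\phi$.*
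2. *The resolvent $\pi=(Id+G+N_K)^{-1}$ is single-valued and everywhere defined. It satisfies $\langle\pi(w)-\pi(w'),w-w'\rangle\ge\|\pi(w)-\pi(w')\|^2$, and its fibers $\pi^{-1}(y)$ are closed and convex.*
3. *A point $x\in K$ satisfies $0\in G(x)+N_K(x)$ if and only if $\langle u,x-z\rangle\le0$ for all $z\in K$ and $u\in G(z)$.*

*Definable* means definable, with real parameters, in the o-minimal structure $\mathbb R_{\rm an}$. A set is *subanalytic* if its intersection with every ball is definable, and a map is subanalytic if its graph is. Semialgebraic sets and maps are subanalytic, as are real-analytic functions on $\mathbb R^n$.

**Fact 1.3.** [25, 26]

1. *A set described by a first-order formula involving definable sets is definable.*
2. *A definable map on an open set is $C^2$ on a dense open subset.*
3. *A definable subset of $\mathbb R^n$ with empty interior has dimension less than $n$ and measure zero. If all nonempty fibers of a definable set under a coordinate projection have dimension $d$, then its dimension is $d$ plus the dimension of its image.*
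4. *If $\phi:(0,\alpha_0)\to\mathbb R$ is definable, then for small $\alpha$ it is given by a convergent Laurent series in $\alpha^{1/q}$, with finitely many negative powers, for some $q\in\mathbb N$.*

## 2. Algorithm and its convergence

Fix a starting point $v\in\mathbb R^n$. Define

$$
e(x):=\sum_{i:\,T_i(x)\ne x}\frac{x-T_i(x)}{\|x-T_i(x)\|},
$$

and, for $\alpha>0$,

$$
G_\alpha:=\alpha^{-1}F+\alpha^{-2}\partial g_+,\qquad \pi_\alpha:=(Id+G_\alpha+N_C)^{-1}.
$$

The regularization path is $\alpha\mapsto\pi_\alpha(v)$. The method cannot evaluate $\pi_\alpha$. However, one oracle call gives some $u(x)\in G_\alpha(x)$, and hence the direction

$$
h_\Lambda(x):=x-v+u(x)+\Lambda e(x).
$$

For fixed $\alpha$ and a fixed integer $B\ge2$, we use two procedures.

- The *stage* $\Phi_{\Lambda,\delta}$, for $\Lambda\in\mathbb N$ and $\delta>0$, performs $\Lambda^4$ steps $x\leftarrow x-\delta\Lambda^{-3}h_\Lambda(x)$.
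- The *descent* $\Psi_{\delta,\delta'}$, for $0<\delta'<\delta$, applies $\Phi_{B,2^{-j}\delta}$ for $j=0,\dots,k-1$ in this order, where $k$ is the least integer with $2^{-k}\delta\le\delta'$.

All statements below hold for any selections made by the oracle. The first algorithm approximates one point of the path.

---

**Algorithm 1: Extrapolated computation of $\pi_\alpha(v)$**

**Initialization:** Given $\alpha>0$, an integer $B\ge2$ and $\varepsilon\in(0,1)$, set $x:=\Phi_{B^{13},1}(v)$ and $r:=B^{-3}$.

**Iterative Step:** While $r>\varepsilon/2$, do the following.

**Step 1.** Compute $a:=\Psi_{r^2,r^8}(x)$.

**Step 2.** Compute $b:=\Psi_{r^4,r^8}(a)$. Let $\ell$ be the sum of all stepsizes used in this descent.

**Step 3.** Set
$$
x:=a+\frac{b-a}{B^2\ell},\qquad r:=\Big(1-\frac1{4B^2}\Big)r.
$$

**Output:** $x$.

---

The main algorithm extrapolates along the path. It tries several values of an integer $p$ and reconciles the results by clipping.

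---

**Algorithm 2: Doubly extrapolated cutter method**

**Initialization:** Given $v$ and a budget $N\in\mathbb N$, put, for $j\ge1$,
$$
p_j:=j!,\qquad B_j:=2^{p_j^2},\qquad M_j:=\Big\lfloor\big(2^{-j-2}B_j^{-52}N\big)^{1/3}\Big\rfloor.
$$
If $M_1=0$, output $x^N:=v$. Otherwise let $J$ be the largest index with $M_J\ge1$.

**Iterative Step** ($j=J,J-1,\dots,1$): Write $M=M_j$.

**Step 1.** For $i=0,\dots,M$, put
$$
\tau_i:=\frac{M+i}{128M},\qquad \omega_i:=\prod_{0\le k\le M,\ k\ne i}\frac{M+k}{k-i},
$$
and let $y_i$ be the output of Algorithm 1 with $(\alpha,B,\varepsilon)=(\tau_i^{p_j},B_j,32^{-M})$. Accumulate $E_j:=\sum_{i=0}^M\omega_iy_i$.

**Step 2.** If $j=J$, set $\hat x:=E_J$. Otherwise set
$$
\hat x:=\hat x+\frac{E_j-\hat x}{\max\{1,\,2^{M_{j+1}-1}\|E_j-\hat x\|\}}.
$$

**Output:** $x^N:=\hat x$.

---

**Remark 2.1.** (i) All sums are accumulated term by term. The number of stored vectors and scalars is therefore an absolute constant. The only vector operations are linear combinations and norms, and no problem constant is used.

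(ii) Step 3 of Algorithm 1 is a generalized relaxation of a descent, in the sense of [3, 5]. Its extrapolation factor is of order $B^{-3}r^{-4}$.

(iii) Running the budgets $1,2,4,\dots$ in succession gives a method without a prescribed budget and with the same form of error bound.

The analysis uses two further hypotheses.

**Assumption 2.2.**

**(H1)** The operator $F$, the function $g$ and the set $C$ are subanalytic.

**(H2)** There are $I\subset\{1,\dots,m\}$ and $x^\circ\in C$ such that $x^\circ\in\operatorname{int}\operatorname{Fix}T_i$ for every $i\notin I$. If $I\neq\emptyset$, the family $\{T_i\}_{i\in I}$ is *boundedly linearly regular*: for each bounded set $X$ there is $\kappa_X>0$ with
$$
\operatorname{dist}\Big(x,\bigcap_{i\in I}\operatorname{Fix}T_i\Big)\le\kappa_X\max_{i\in I}\|x-T_i(x)\|\qquad(x\in X).
$$

**Remark 2.3.** (i) Hypothesis (H1) concerns the set $C$, not the operators $T_i$. If $f$ is finite, convex and subanalytic, then $\partial f$ is subanalytic by Fact 1.3(1).

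(ii) If $\operatorname{int}C\ne\emptyset$, then (H2) holds with $I=\emptyset$ for arbitrary cutters. In this case one may also replace the family by the single extrapolated cutter of [3]. Then $e(x)$ is the normalized displacement $x-T_m\cdots T_1(x)$ of one sequential sweep.

(iii) Hypothesis (H2) does not involve $g$. Section 4.1 uses this to remove the joint condition on the cutters.

Our main result is the following.

**Theorem 2.4.** *Assume (A1)–(A3), (H1) and (H2). For Lebesgue-almost every $v\in\mathbb R^n$ there are a solution $x^*\in S$ and constants $c_1,c_2>0$ such that, for every $N\in\mathbb N$, Algorithm 2 makes at most $N$ oracle calls and*
$$
\|x^N-x^*\|\le c_1\exp(-c_2N^{1/3}).
$$
*The point $x^*$ and the constants depend on the problem and on $v$, but not on the selections from $F$ and $\partial g_+$.*

## 3. Proof of Theorem 2.4

The assumptions of the theorem are in force throughout this section. The first lemma contains everything that we need from the cutters.

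**Lemma 3.1.** *For each bounded set $X$ there is $\kappa>0$ such that*
$$
\langle e(x),x-(1-\theta)z-\theta x^\circ\rangle\ge\kappa^{-1}\min\{\theta,\operatorname{dist}(x,C)\}
$$
*for all $x\in X$, $z\in C$ and $\theta\in[0,1]$.*

*Proof.* Put $z_\theta=(1-\theta)z+\theta x^\circ\in C$. Let $e_i$ be the $i$th summand of $e(x)$, with $e_i=0$ if $T_i(x)=x$. Fact 1.1 gives
$$
\langle e_i,x-z_\theta\rangle\ge\|x-T_i(x)\|\ge0.
$$
Choose $\varrho>0$ so that the closed ball of radius $\varrho$ about $x^\circ$ lies in $\operatorname{Fix}T_i$ for all $i\notin I$.

Suppose that $x\notin\operatorname{Fix}T_i$ for some $i\notin I$. By convexity, $z_\theta+\theta\varrho e_i\in\operatorname{Fix}T_i$. Hence $\langle e_i,x-z_\theta\rangle\ge\theta\varrho$, which suffices.

Otherwise $x\in\operatorname{Fix}T_i$ for all $i\notin I$. We may assume $x\notin C$, so $I\ne\emptyset$. Let $x'$ be the projection of $x$ onto $\bigcap_{i\in I}\operatorname{Fix}T_i$, and put $d=\|x'-x\|>0$. The two representations
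$$
\frac{\varrho x'+dx^\circ}{\varrho+d}=\frac{\varrho x+d\big(x^\circ+\varrho(x'-x)/d\big)}{\varrho+d}
$$
show that this point lies in $C$. Therefore
$$
\operatorname{dist}(x,C)\le\Big(1+\frac{\|x-x^\circ\|}{\varrho}\Big)d\le\Big(1+\frac{\|x-x^\circ\|}{\varrho}\Big)\kappa_X\langle e(x),x-z_\theta\rangle.\qquad\square
$$

Next we describe the regularization path.

**Lemma 3.2.** *There is $\alpha_0>0$ such that $(\alpha,w)\mapsto\pi_\alpha(w)$ is bounded and definable on $(0,\alpha_0)\times\mathbb B(0,R)$ for every $R>0$. For every $v$ there are $x^*\in S$, $q\in\mathbb N$ and a $\mathbb C^n$-valued map $\varphi$, holomorphic near $0\in\mathbb C$, such that $\varphi(0)=0$ and*
$$
\pi_\alpha(v)=x^*+\varphi(\alpha^{1/q})\quad\text{for all small }\alpha>0.\tag{3.1}
$$

*Proof.* Put $x_\alpha=\pi_\alpha(v)\in C$. Let $z\in D$ and $u_z\in F(z)$. Take the inner product of the inclusion $v-x_\alpha\in G_\alpha(x_\alpha)+N_C(x_\alpha)$ with $\alpha(x_\alpha-z)$. Monotonicity and the subgradient inequality give
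$$
\langle u_z,x_\alpha-z\rangle+\frac{g_+(x_\alpha)}{\alpha}\le\alpha\langle v-x_\alpha,x_\alpha-z\rangle\le\frac\alpha4\|v-z\|^2.\tag{3.2}
$$

We claim that $x_\alpha$ stays bounded as $\alpha\to0$. Fix $\bar x\in S$. If $g\equiv0$, take $z=\bar x$ and take $u_z$ as in (1.2). The left side of (3.2) is then nonnegative, so $\|x_\alpha-\bar x\|\le\|v-\bar x\|$.

If $g\not\equiv0$, suppose that $\|x_\alpha\|\to\infty$ and $x_\alpha/\|x_\alpha\|\to d$ along a sequence $\alpha\to0$. By (3.2), we have $g_+(x_\alpha)/\|x_\alpha\|\to0$, and $\langle u_z,d\rangle\le0$ for all $z\in D$ and $u_z\in F(z)$. Fix $t>0$. The points $\bar x+t(x_\alpha-\bar x)/\|x_\alpha\|$ eventually lie in $C$, and their $g_+$-values are at most $tg_+(x_\alpha)/\|x_\alpha\|$. Their limit $\bar x+td$ thus lies in $D$. By Fact 1.2(3) it lies in $S$. Since $t$ is arbitrary, this contradicts (A3), and the claim follows.

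By (3.2) and Fact 1.2(3), every cluster point of $x_\alpha$ as $\alpha\to0$ belongs to $S$.

Apply the claim to $v=0$. Since each $\pi_\alpha$ is nonexpansive, we obtain $\alpha_0$ and the stated boundedness. Subgradients of $g_+$ and normals to $C$ at a point can be tested within distance one of that point. Hence the relation $y=\pi_\alpha(w)$ on $(0,\alpha_0)\times\mathbb B(0,R)$ is a first-order statement about bounded parts of $C$ and of the graphs of $F$ and $g$. It is therefore definable. Fact 1.3(4), applied to the bounded coordinates of $x_\alpha$, gives (3.1). $\square$

Call a map $\pi$ *$\rho$-regular at $v$* if, on $\mathbb B(v,\rho)$, it is $C^2$, its derivative has constant rank, $\|D^2\pi\|\le1/\rho$, and all nonzero singular values of $D\pi$ are at least $\rho$. This property persists when $\rho$ is decreased.

**Lemma 3.3.** *For almost every $v$ there is $s\in\mathbb N$ such that $\pi_\alpha$ is $\alpha^s$-regular at $v$ for all small $\alpha>0$.*

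*Proof.* Fix $R\in\mathbb N$. Let $Z$ be the set of $(\alpha,w)\in(0,\alpha_0)\times\mathbb B(0,R)$ for which $\pi_\alpha$ is not $C^2$ with constant rank on any neighborhood of $w$. This set is definable. The rank of a $C^1$ map is locally constant on a dense open set. So, by Fact 1.3(2), each slice of $Z$ with fixed $\alpha$ has empty interior. Thus $\dim Z\le n$.

By Fact 1.3(3), the set of $w$ for which $\{\alpha:(\alpha,w)\in Z\}$ has dimension one has dimension at most $n-1$. For every other $v\in\mathbb B(0,R)$, only finitely many $\alpha$ satisfy $(\alpha,v)\in Z$. For such $v$, the definable function
$$
\rho(\alpha):=\sup\{\rho\in(0,1]:\pi_\alpha\text{ is }\rho\text{-regular at }v\}
$$
is defined and positive for all small $\alpha$. By Fact 1.3(4), there is $s$ with $\rho(\alpha)>\alpha^s$ for all small $\alpha$. The union of the exceptional sets over $R$ has measure zero. $\square$

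We now analyze Algorithm 1. Fix $\alpha$ and $v$, and write $\pi=\pi_\alpha$. Let $X$ be a closed ball about $v$ of radius $R\ge2\|v-\pi(v)\|+2$. Call a number $A\ge2$ *admissible* if $\pi$ is $1/A$-regular at $v$ and
$$
A\ge\max\Big\{m,\ R,\ \|x^\circ-v\|,\ \kappa,\ \sup_{x\in X,\ u\in G_\alpha(x)}\|u\|\Big\},
$$
where $\kappa$ comes from Lemma 3.1.

Up to the end of Proposition 3.8, we fix an admissible $A$ and use two conventions.

- $O(t)$ denotes a scalar or vector of norm at most $A^ct$, where $c$ is an absolute constant.
- $B\ge A^{c_0}$, where $c_0$ is a sufficiently large absolute constant.

The exponents hidden in $O(\cdot)$ do not depend on $c_0$. Thus any term $O(B^{-1/2})$ is as small as we require, and we make only finitely many such requirements.

Put $W=\mathbb B(v,1/A)$. Every point within distance one of $\pi(W)$ lies in $X$, and $h_\Lambda=O(\Lambda)$ on $X$. For $w\in W$, let $U_w$ be the range of $D\pi(w)$. Let $P_w$ be the orthogonal projection onto $U_w$, and let $Q_w=Id-P_w$.

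**Lemma 3.4.** *Let $w\in W$.*

1. *If $w'\in W\cap(w+U_w^\perp)$, then $\pi(w')=\pi(w)$ and $U_{w'}=U_w$.*
2. *For each $t\in U_w$ there is $t'$ with $D\pi(w)t'=t$, $\|t'\|\le A\|t\|$ and $\langle t',t\rangle\ge\|t\|^2$. If $w+t'\in W$, then*
$$
\pi(w+t')=\pi(w)+t+O(\|t\|^2).
$$

*Proof.* Fact 1.2(2) gives
$$
\langle D\pi(w)\zeta,\zeta\rangle\ge\|D\pi(w)\zeta\|^2\qquad(\zeta\in\mathbb R^n).
$$
Together with the bound on singular values and Taylor's theorem, this proves (2). It also shows that $U_w^\perp\subset\ker D\pi(w)$. The dimensions agree, so these two spaces are equal.

By the constant rank theorem, $L:=W\cap\pi^{-1}(\pi(w))$ is a submanifold without boundary, of dimension $\dim U_w^\perp$. It is convex by Fact 1.2(2). Differentiating $\pi$ along segments from $w$ in $L$ shows that $L\subset w+U_w^\perp$. Having full dimension there, $L$ is relatively open in the connected set $W\cap(w+U_w^\perp)$. It is also relatively closed, so it equals that set. The same argument at $w'\in L$ gives $L=W\cap(w'+U_{w'}^\perp)$, and (1) follows. $\square$

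The next lemma controls the search direction. Its last part shows that the component along $U_w$ is almost determined near $\pi(w)$, even though the oracle may be discontinuous.

**Lemma 3.5.** *Let $\Lambda\ge B$.*

1. *For $x\in X$ and $w\in W$,*
$$
\langle h_\Lambda(x)-(w-v),x-\pi(w)\rangle\ge-3A\operatorname{dist}(x,C).
$$
2. *For $y\in\pi(W)$ and $0<\Delta\le2A$, there is $y'=y+O(\Delta/\Lambda)$ such that*
$$
\langle h_\Lambda(x),x-y'\rangle\ge\|x-y\|^2+\langle w-v,x-y\rangle-O(\Delta/\Lambda)
$$
*for all $w\in W\cap\pi^{-1}(y)$ and all $x\in X$ with $\|x-y\|\le\Delta$.*
3. *If $\|w-v\|\le1/B$, $0<\Delta\le1/B$ and $\|x-\pi(w)\|\le\Delta$, then*
$$
P_wh_B(x)=P_w(w-v)+O(B\sqrt\Delta).
$$

*Proof.* Let $y=\pi(w)$. Write $w=y+u_y+\nu$ with $u_y\in G_\alpha(y)$ and $\nu\in N_C(y)$. Then $\|\nu\|\le3A$, and $\langle\nu,x-y\rangle\le3A\operatorname{dist}(x,C)$. For $h_0(x):=x-v+u(x)$ we have
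$$
h_0(x)-(w-v)=(x-y)+(u(x)-u_y)-\nu.
$$
Monotonicity therefore yields
$$
\langle h_0(x)-(w-v),x-y\rangle\ge\|x-y\|^2-3A\operatorname{dist}(x,C).\tag{3.3}
$$
Since $\langle e(x),x-y\rangle\ge0$, this proves (1).

For (2), put $\theta=3A^2\Delta/\Lambda\le1$ and $y'=y+\theta(x^\circ-y)$. We have $\operatorname{dist}(x,C)\le\Delta$ and $\Lambda\ge3A^2$. Lemma 3.1 gives
$$
\Lambda\langle e(x),x-y'\rangle\ge\frac\Lambda A\min\{\theta,\operatorname{dist}(x,C)\}\ge3A\operatorname{dist}(x,C).
$$
Add this to (3.3), and use $\langle h_0(x),y-y'\rangle=O(\Delta/\Lambda)$.

For (3), take any $t\in U_w$ with $\|t\|=\sqrt\Delta$, and take $t'$ from Lemma 3.4(2). Then $w+t'\in W$ and $x-\pi(w+t')=-t+O(\Delta)$. Part (1), applied at $w+t'$, gives
$$
\langle h_B(x)-(w-v)-t',\,-t+O(\Delta)\rangle\ge-3A\Delta.
$$
Hence $\langle h_B(x)-(w-v),t\rangle\le O(B\Delta)$. Maximizing over $t$ proves (3). If $U_w=\{0\}$, there is nothing to prove. $\square$

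We now show that one stage halves a given bound on the distance to $\pi(W)$.

**Lemma 3.6.** *Let $\|w-v\|\le1/(2B)$, $0<\delta\le B^{-6}$ and $\|x-\pi(w)\|\le\delta$. Then all iterates of $\Phi_{B,\delta}(x)$ lie within $4\delta$ of $\pi(w)$. Moreover, there is $w'\in W$ with*
$$
\|w'-w\|\le2A\delta,\qquad\|\Phi_{B,\delta}(x)-\pi(w')\|\le\delta/2.
$$

*Proof.* Write $y=\pi(w)$, $P=P_w$, $Q=Q_w$ and $\beta=\delta B^{-3}$. Denote the iterates by $x_0=x,\dots,x_K$, where $K=B^4$. Take $y'=y+O(\delta/B)$ from Lemma 3.5(2) with $\Lambda=B$ and $\Delta=4\delta$. Put $q_k=\|Q(x_k-y')\|$.

Suppose that $\|x_k-y\|\le4\delta$, and write $h=h_B(x_k)$. By Lemma 3.5(3),
$$
\|Ph\|\le\frac1{2B}+O(B^{-2})\le\frac1B.\tag{3.4}
$$
Let $\zeta$ be the vector of norm $1/(2A)$ in the direction of $Q(x_k-y)$, with $\zeta=0$ if $Q(x_k-y)=0$. Then $w+\zeta\in W$, and $\pi(w+\zeta)=y$ by Lemma 3.4(1). Lemma 3.5(2), applied with $w+\zeta$, gives
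$$
\langle h,x_k-y'\rangle\ge\frac{q_k}{2A}-O(\delta/B).
$$
By (3.4), a bound of the same form holds for $\langle Qh,x_k-y'\rangle$. Since $h=O(B)$ and $q_k\le5\delta$,
$$
q_{k+1}^2\le q_k^2-\frac{\beta q_k}{A}+O(\delta^2B^{-4})\le\Big(1-\frac1{5AB^3}\Big)q_k^2+O(\delta^2B^{-4}).
$$

Consequently, if $k\le K$ and $x_0,\dots,x_{k-1}$ lie within $4\delta$ of $y$, then
$$
q_k^2\le e^{-k/(5AB^3)}q_0^2+O(\delta^2/B),\qquad\|P(x_k-y)\|\le\delta+\frac{K\beta}B=2\delta.\tag{3.5}
$$
As $q_0\le\delta+O(\delta/B)$, we get $\|Q(x_k-y)\|\le2\delta$. Thus $\|x_k-y\|\le4\delta$, and by induction (3.5) holds for all $k\le K$.

For $k=K$, (3.5) gives $Q(x_K-y)=O(\delta B^{-1/2})$. Apply Lemma 3.4(2) to $t=P(x_K-y)$, and put $w'=w+t'$. Then $\|w'-w\|\le2A\delta$, so $w'\in W$, and
$$
x_K-\pi(w')=O(\delta B^{-1/2})+O(\delta^2).
$$
This vector has norm at most $\delta/2$. $\square$

A descent therefore approaches $\pi(W)$ geometrically. Its total displacement also measures $P_w(w-v)$.

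**Lemma 3.7.** *Let $\|w-v\|\le1/(4B)$ and $0<\delta'<\delta\le B^{-6}$.*

1. *If $\|x-\pi(w)\|\le\delta$, there is $w'\in W$ with $\|w'-w\|\le4A\delta$ and $\|\Psi_{\delta,\delta'}(x)-\pi(w')\|\le\delta'$.*
2. *If $\|x-\pi(w)\|\le\delta^2$ and $\ell$ is the sum of the stepsizes in $\Psi_{\delta,\delta^2}$, then*
$$
\frac{x-\Psi_{\delta,\delta^2}(x)}{\ell}=P_w(w-v)+O(B\sqrt\delta).
$$

*Proof.* Apply Lemma 3.6 at the scales $2^{-j}\delta$. The successive reference points move by at most $\sum_j2A2^{-j}\delta\le4A\delta$ in total. They therefore stay within $1/(2B)$ of $v$, and (1) follows. Since $\pi$ is nonexpansive, all iterates lie within $(4A+4)\delta$ of $\pi(w)$.

In (2), the quotient is a convex combination of the directions $h_B$ at these iterates. By Lemma 3.5(3), its $P_w$-component is $P_w(w-v)+O(B\sqrt\delta)$. For the other component, take $w'$ from (1) with $\delta'=\delta^2$. Since $Q_wD\pi(w)=0$, we have $Q_w(\pi(w')-\pi(w))=O(\delta^2)$. Thus $Q_w(x-\Psi_{\delta,\delta^2}(x))=O(\delta^2)$. Dividing by $\ell\ge B\delta$ completes the proof. $\square$

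**Proposition 3.8.** *There is an absolute constant $c_0$ such that, if $A$ is admissible and $B\ge A^{c_0}$, the output of Algorithm 1 lies within $\varepsilon$ of $\pi_\alpha(v)$.*

*Proof.* We show that the following holds whenever the loop condition is tested:
$$
\text{there is }w\text{ with }\|w-v\|\le r\text{ and }\|x-\pi(w)\|\le r^2.\tag{3.6}
$$
At termination, this gives $\|x-\pi(v)\|\le r^2+r\le\varepsilon$.

*Initialization.* Put $\Lambda=B^{13}$, $\beta=\Lambda^{-3}$ and $y=\pi(v)$. Use Lemma 3.5(2) with $w=v$ and $\Delta=2R$, so that $y'=y+O(1/\Lambda)$. Note that $2\|x_k-y\|^2\ge\|x_k-y'\|^2-2\|y-y'\|^2$. As long as $x_k\in X$, the iterates of $\Phi_{\Lambda,1}(v)$ therefore satisfy
$$
\|x_{k+1}-y'\|^2\le(1-\beta)\|x_k-y'\|^2+O(\beta/\Lambda).
$$
Inductively,
$$
\|x_k-y'\|^2\le(1-\beta)^k\|v-y'\|^2+O(1/\Lambda).
$$
This gives $\|x_k-v\|\le2\|v-y\|+1$, so the iterates never leave $X$. After $\Lambda^4$ steps, their distance from $y$ is $O(B^{-13/2})$, which is at most $B^{-6}$. Hence (3.6) holds with $w=v$ and $r=B^{-3}$.

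*Iterative step.* Assume (3.6), where $r\le B^{-3}$. Lemma 3.7(1) gives $w_1$ with
$$
\|w_1-v\|\le r(1+4Ar)\le2r,\qquad\|a-\pi(w_1)\|\le r^8.
$$
Replace $w_1$ by $v+P_{w_1}(w_1-v)$. By Lemma 3.4(1), this changes neither $\pi(w_1)$ nor $U_{w_1}$, and it does not increase $\|w_1-v\|$. We may therefore assume that $d:=w_1-v\in U_{w_1}$.

Lemma 3.7(2), with $\delta=r^4$, gives $(a-b)/\ell=d+O(Br^2)$. The new iterate is thus
$$
x^+=\pi(w_1)-B^{-2}d+O(r^2/B).
$$
Take $d'$ from Lemma 3.4(2) for the vector $d$, and put $w^+=w_1-B^{-2}d'$. Then
$$
\|w^+-v\|^2\le(1-2B^{-2}+A^2B^{-4})\|d\|^2\le(1-B^{-2})\|d\|^2.
$$
Since $4Ar\le B^{-2}/4$, it follows that
$$
\|w^+-v\|\le\Big(1-\frac1{2B^2}\Big)(1+4Ar)r\le\Big(1-\frac1{4B^2}\Big)r=:r^+.
$$
By Taylor's theorem, $\pi(w^+)=\pi(w_1)-B^{-2}d+O(r^2B^{-4})$. Hence $x^+-\pi(w^+)=O(r^2/B)$, which has norm at most $r^2/4\le(r^+)^2$. This proves (3.6) for the next iteration. $\square$

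It remains to count the calls and to extrapolate to the end of the path.

*Proof of Theorem 2.4.*

*Number of calls.* Consider Algorithm 1 with any integer $B\ge2$ and $\varepsilon=32^{-M}$, where $M\ge1$. Its initialization uses $B^{52}$ calls. Its loop runs at most $4B^2\ln(2/\varepsilon)+1\le21B^2M$ times. Each pass has at most $10\log_2(2/\varepsilon)+2\le62M$ stages of $B^4$ calls. The total is at most
$$
B^{52}+1302B^6M^2\le2B^{52}M^2.
$$
Level $j$ of Algorithm 2 therefore uses at most $4B_j^{52}M_j^3\le2^{-j}N$ calls. All levels together use at most $N$.

*Accuracy of high levels.* Fix $v$ as in Lemma 3.3, and take $x^*$, $q$ and $\varphi$ from Lemma 3.2. The path is bounded, so one ball $X$ serves for all small $\alpha$. On $X$, the operator $G_\alpha$ is bounded by a constant times $\alpha^{-2}$. After increasing the integer $s$ of Lemma 3.3, the number $A=\alpha^{-s}$ is therefore admissible for all small $\alpha$.

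At level $j$, all parameters $\alpha=\tau_i^{p_j}$ lie in $[2^{-7p_j},2^{-6p_j}]$. Choose $j_0$, independent of $N$, such that the following hold for every $j\ge j_0$:

- $q$ divides $p_j$, and $p_j\ge7sc_0$;
- for $0<\alpha\le2^{-6p_j}$, identity (3.1) holds and $\alpha^{-s}$ is admissible;
- the map $\psi_j(\tau):=\varphi(\tau^{p_j/q})$ is holomorphic near the disc $|\tau|\le1/2$ and has norm at most one on it.

The last requirement can be met because $\varphi(0)=0$.

Let $j_0\le j\le J$ and $M=M_j$. At every node, $A^{c_0}\le2^{7sc_0p_j}\le B_j$. Proposition 3.8 gives
$$
\|y_i-x^*-\psi_j(\tau_i)\|\le32^{-M}.
$$
Let $\Pi$ be the Taylor polynomial of $\psi_j$ of degree $M$ at zero. Since $\tau_i\le1/64$, Cauchy's estimates give
$$
\|\psi_j(\tau_i)-\Pi(\tau_i)\|\le\sum_{k>M}32^{-k}\le32^{-M}.
$$
The numbers $\omega_i$ are the Lagrange weights for evaluation at zero from the nodes $\tau_i$. Thus $\sum_i\omega_i=1$ and $\sum_i\omega_i\Pi(\tau_i)=\Pi(0)=0$. Moreover,
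$$
\sum_{i=0}^M|\omega_i|\le\frac{(2M)!}{M!}\sum_{i=0}^M\frac1{i!(M-i)!}=2^M\binom{2M}M\le8^M.
$$
Combining these estimates, we obtain
$$
\|E_j-x^*\|\le2\cdot8^{M_j}32^{-M_j}\le2^{-M_j}\qquad(j_0\le j\le J).\tag{3.7}
$$

*Clipping.* For all large $N$ we have $J\ge j_0$. The numbers $M_j$ are nonincreasing in $j$. By (3.7),
$$
\|E_j-E_{j+1}\|\le2^{1-M_{j+1}}\qquad(j_0\le j<J).
$$
So no clipping occurs at these levels, and $\hat x=E_{j_0}$ after level $j_0$. Each remaining level moves $\hat x$ by at most $2^{1-M_{j_0}}$, whatever its value $E_j$ is. Hence
$$
\|x^N-x^*\|\le2j_0\,2^{-M_{j_0}}\le4j_0\exp(-c_2N^{1/3}),\qquad c_2:=\frac{\ln2}{\big(2^{j_0+2}B_{j_0}^{52}\big)^{1/3}}.
$$
For the finitely many remaining values of $N$, the outputs are bounded independently of the selections, by Fact 1.2(1). Choosing $c_1\ge4j_0$ large enough covers these values too. $\square$

## 4. Some illustrated consequences

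In this section, the constants in $O(\log^3(1/\varepsilon))$ depend on the problem and on the starting point, and $\varepsilon\to0$.

### 4.1. Intersections without a constraint qualification

Hypothesis (H2) can fail when the fixed-point sets merely touch. With one copy of the variable for each set, conditions on the individual cutters suffice.

**Corollary 4.1.** *Assume (A1) and (A2). Let $S$ be nonempty and bounded, and let $F$, $g$ and each $\operatorname{Fix}T_i$ be subanalytic. Suppose that, for each $i$ separately, either $\operatorname{Fix}T_i$ has an interior point or $T_i$ is boundedly linearly regular. Then, from almost every starting point in $(\mathbb R^n)^{m+1}$, a solution is located within $\varepsilon$ using $O(\log^3(1/\varepsilon))$ oracle calls and $O(m)$ stored vectors of $\mathbb R^n$.*

*Proof.* For $\mathbf x=(x_0,\dots,x_m)$, put
$$
\mathbf F(\mathbf x)=F(x_0)\times\{0\}^m,\qquad\mathbf g(\mathbf x)=g_+(x_0)+\sum_{i=1}^m\|x_i-x_0\|^2.
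$$
Let $\mathbf T_i$ apply $T_i$ to $x_i$ and leave the other blocks unchanged. These operators are cutters, and their common fixed-point set is $\mathbb R^n\times\prod_i\operatorname{Fix}T_i$. They act on separate blocks, so (H2) holds with $I$ the set of indices of the linearly regular cutters. The feasible set and the solution set of the new problem are the diagonal copies of $D$ and $S$. Theorem 2.4 applies. $\square$

This covers metric projections onto subanalytic convex sets, and arbitrary cutters for subanalytic convex bodies, whatever the order of contact between the sets.

### 4.2. Nonsmooth convex and semidefinite programs

Taking $m=1$, $T_1=Id$ and $F=\partial f$ in Theorem 2.4 gives the following result.

**Corollary 4.2.** *Let $f,g:\mathbb R^n\to\mathbb R$ be convex and subanalytic. Suppose that $\min\{f(x):g(x)\le0\}$ has a solution, and that its solution set is bounded if $g\not\equiv0$. From almost every starting point, Algorithm 2 locates a solution within $\varepsilon$ using $O(\log^3(1/\varepsilon))$ subgradients of $f$ and $g_+$, and a fixed number of stored vectors.*

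For example, let $H_0,\dots,H_n$ be symmetric matrices, and consider
$$
\text{minimize }\langle c,x\rangle\quad\text{subject to}\quad H(x):=H_0+\sum_{j=1}^nx_jH_j\preceq0.
$$
The function $g(x)=\lambda_{\max}(H(x))$ is convex and semialgebraic. Any unit leading eigenvector $z$ of $H(x)$ gives the subgradient $(z^\top H_jz)_{j=1}^n$. So if the solution set is nonempty and bounded, $O(\log^3(1/\varepsilon))$ exact leading eigenpairs suffice. The program may lack a Slater point, a dual solution or strict complementarity.

### 4.3. Support vector machine learning with uncertain data

Consider the support vector machine of [5, Section 4.2], with labels $b_i\in\{-1,1\}$. Replace the $i$th training point by a nonempty compact semialgebraic set $K_i$ of possible values. The problem becomes
$$
\begin{aligned}
&\text{minimize}&&\tfrac12\|u\|^2+\tfrac12\|\xi\|^2\\
&\text{subject to}&&b_i\langle a,u\rangle\ge1-\xi_i\quad(a\in K_i,\ i=1,\dots,m).
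\end{aligned}\tag{4.1}
$$
The slack variables are automatically nonnegative at the optimum. Let $T_i$ leave $(u,\xi)$ fixed if the $i$th family of inequalities holds. Otherwise, let it project onto the half-space given by *any* violated inequality of that family. The chosen violation may be arbitrarily slight, so $T_i$ need not be demi-closed.

**Corollary 4.3.** *For every such choice of cutters and almost every starting point, Algorithm 2 locates the unique solution of (4.1) within $\varepsilon$ in $O(\log^3(1/\varepsilon))$ passes through the $m$ operators.*

*Proof.* Each $T_i$ is a cutter whose fixed-point set is the $i$th constraint set. These sets are semialgebraic by the Tarski–Seidenberg theorem. The point $u=0$, $\xi=(2,\dots,2)$ is interior to all of them. Apply Theorem 2.4 with $F=Id$, $g\equiv0$ and $I=\emptyset$. $\square$

## 5. Conclusions

Under (A1)–(A3), (H1) and (H2), two extrapolations give a cutter method the rate $\exp(-cN^{1/3})$ from almost every starting point, with a fixed number of stored vectors. Nonsmoothness, slow growth and degeneracy of the solution affect the constants, but not the exponent $1/3$. We have not shown that this exponent is optimal, and the method provides no certificate of its error. It remains open whether the exponent can be improved, and whether (H2) can be dropped when the cutters themselves are continuous and subanalytic.

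### Use of AI tools declaration

This article was written by an AI system.
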